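# Stationary Points of Non-Smooth Convex Risks: Minimax Rates Without Uniform Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to find a point at which a convex risk has a small subgradient. Existing rates in general dimension rely on smoothness, on extra structure, or on a surrogate of stationarity. Areces, Duchi and Sommers (2026) asked whether a rate holds for general Lipschitz convex losses. We show that it does. For $G$-Lipschitz losses in dimension $d$, empirical risk minimisation with a Gaussian linear perturbation reaches a subgradient of norm $\mathcal O\big(G(d/n+d^{1/4}/\sqrt n)\big)$ from $n$ samples. No estimator improves on the term $d/n$, so a number of samples linear in the dimension is necessary and sufficient for a small constant accuracy. When subgradients only have a second moment bounded by $G^2$, we determine the minimax rate up to constants for all $d$ and $n$: it is $G\min(1,\sqrt{d/n})$. Finally, every dimension-free bound must depend at least logarithmically on the smoothness constant.

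**Keywords:** stochastic convex optimisation, stationary points, generalisation, stability, minimax rates

## 1. Introduction and state of the art

*On stationary points in stochastic convex optimisation.* A convex Lipschitz risk on a bounded set can be minimised at rate $n^{-1/2}$ in any dimension (Nemirovski and Yudin, 1983; Shalev-Shwartz et al., 2009). A different goal is to return a point where the first-order optimality condition nearly holds. This matters when the condition has a meaning of its own. For the quantile loss it says that the coverage is right, and in a Lagrangian dual it says that the constraints are nearly met. A small excess risk does not imply it: the function $|x|$ has slope one at every point but the origin.

*Guarantees that rest on smoothness.* Suppose the risk is $H$-smooth and has a minimiser of norm at most $B$, and that the gradients of the convex losses have variance at most $G^2$. Building on Allen-Zhu (2018), Foster et al. (2019) proved that $\mathcal O(G^2\varepsilon^{-2}\log^3(HB/\varepsilon))$ samples give a gradient of norm $\varepsilon$, and that $\Omega(G^2\varepsilon^{-2})$ samples are needed. They removed the dependence on $H$ in dimension one, which left the case of higher dimension open. Arora et al. (2023) gave differentially private versions of the smooth rates.

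*The non-smooth case.* Without smoothness, Davis and Drusvyatskiy (2018) obtained rates for the gradient of the Moreau envelope. These place the output near an almost stationary point, but do not control the subgradients at the output itself. Areces, Duchi and Sommers (2026, Question 2) ask whether a rate of convergence to stationarity can be derived for Lipschitz convex losses on a compact convex subset of $\mathbb R^d$. They also announce that some dependence on $d$ is unavoidable. We answer their question positively and show that this dependence is linear.

*Outline.* Section 1.1 sets the framework, Section 1.2 explains why the usual tools do not apply, and Section 1.3 summarises the results. Section 2 proves a stability theorem for perturbed minimisers. Section 3 derives the upper bounds and Section 4 gives the lower bounds. Appendix A gathers standard facts and Appendix B contains three technical verifications.

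### 1.1 Framework

*Learning problem.* Let $\mathcal X\subset\mathbb R^d$ be non-empty, compact and convex. Let $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$ be a measurable loss, convex in its first argument. The sample $S=(z_1,\dots,z_n)$ is i.i.d. from an unknown distribution $\mu$. The risk is $R(x)=\mathbb E_{z\sim\mu}[\ell(x,z)-\ell(0,z)]$, where the centring only ensures integrability.

Norms are Euclidean, $[k]=\{1,\dots,k\}$, and $\|\partial f(x)\|$ denotes the largest norm of a subgradient of $f$ at $x$. For $G>0$ we consider two assumptions.

- **(A1)** For every $z$, the function $\ell(\cdot,z)$ is $G$-Lipschitz.
- **(A2)** For every $x\in\mathbb R^d$, $\ \mathbb E_{z\sim\mu}\|\partial\ell(x,z)\|^2\le G^2$.

Assumption (A1) implies (A2), which implies that $R$ is finite, convex and $G$-Lipschitz.

*Definitions.* With $N_{\mathcal X}(x)$ the normal cone, the *stationarity error* of $x\in\mathcal X$ is
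$$
\operatorname{St}(x):=\operatorname{dist}\big(0,\partial R(x)+N_{\mathcal X}(x)\big)=\sup_{y\in\mathcal X\setminus\{x\}}\frac{(R(x)-R(y))_+}{\|x-y\|}. \tag{1}
$$
The second equality is recalled in Appendix A. In particular, $\operatorname{St}\le G$.

An *estimator* is a measurable, possibly randomised map from samples to $\mathcal X$. It may depend on $\ell$, $\mathcal X$ and $G$, and its computation is unrestricted. For $i\in\{1,2\}$, the minimax rate is
$$
\mathfrak M_i:=\sup_{\mathcal Z,\ell}\ \inf_{\hat x}\ \sup_{\mu:\ (\mathrm Ai)\text{ holds}}\ \mathbb E\operatorname{St}(\hat x).
$$
We write $\operatorname{TV}(P,Q)=\sup_A|P(A)-Q(A)|$ and $\operatorname{Hel}^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$.

### 1.2 From empirical to population stationarity: limits of the usual tools

*Uniform convergence is not available.* An empirical minimiser is exactly stationary for the empirical risk, so it would be enough for subdifferentials to converge uniformly. This holds under additional complexity assumptions (Ruan, 2024). It fails for general convex losses, already in dimension two (Tian and Royset, 2025).

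*Closeness of predictors is not enough.* With a strongly convex regulariser, deleting one datum moves the minimiser very little (Bousquet and Elisseeff, 2002). This controls the values of the loss. It does not control subgradients, which can jump over an arbitrarily small distance.

*Privacy asks for too much.* Stability of the law of the output controls every bounded statistic, continuous or not (Bassily et al., 2016; Raginsky et al., 2016). Adding a random linear term to the objective is a classical way to obtain it (Chaudhuri et al., 2011; Kifer et al., 2012). Those analyses bound the Hessian of each loss, because a single kink creates an atom in the law of the minimiser and reveals a datum.

*Our aim.* We look for a stability property that survives kinks. We allow a few data to have a large influence, and show that convexity limits their total influence to $d$.

### 1.3 Summary of our contributions

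*A stability theorem without smoothness.* The gradient of the empirical objective transports the law of the perturbed minimiser onto a Gaussian. Theorem 1 uses this map to bound the average effect of deleting one datum, with no reference to curvature.

*A rate for Lipschitz losses.* Theorems 2 and 5 give universal constants $c,C>0$ such that, whenever $\mathcal X$ has non-empty interior,
$$
c\,G\min\Big(1,\frac dn+\frac1{\sqrt n}\Big)\ \le\ \mathfrak M_1\ \le\ C\,G\min\Big(1,\frac dn+\frac{d^{1/4}}{\sqrt n}\Big).
$$
The two sides match when $d\ge n^{2/3}$ and when $d$ is bounded. In between they differ by a factor of order at most $n^{1/8}$, and we do not close this gap.

*The minimax rate under a second moment.* Under the same condition on $\mathcal X$, Theorems 3 and 5 give, for all $d$ and $n$,
$$
c\,G\min\Big(1,\sqrt{d/n}\Big)\ \le\ \mathfrak M_2\ \le\ C\,G\min\Big(1,\sqrt{d/n}\Big).
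$$
The sample complexity is thus $\Theta(dG^2/\varepsilon^2)$ for $\varepsilon\le G/35$.

*Smoothness cannot be removed from dimension-free bounds.* In the setting of Foster et al. (2019), Theorem 8 raises the lower bound on the sample complexity from $G^2\varepsilon^{-2}$ to $G^2\varepsilon^{-2}\log(HB/\varepsilon)$.

*On the assumptions.* The upper bounds do not depend on the diameter of $\mathcal X$, and require nothing beyond convexity and (A1) or (A2). They are statistical statements, since the estimator solves one convex problem exactly. The lower bounds apply to all estimators.

## 2. Stability of perturbed minimisers

Let $f_1,\dots,f_n$ be Lipschitz convex functions on $\mathbb R^d$, and let $b\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. Denote by $Q$ the law of
$$
\operatorname*{argmin}_{x\in\mathcal X}\ \frac1n\sum_{j=1}^nf_j(x)-\langle b,x\rangle . \tag{2}
$$
This minimiser is almost surely unique (Appendix A). Denote by $Q^i$ the law obtained when $f_i$ is deleted from the sum, keeping the factor $1/n$.

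**Theorem 1.** *We have*
$$
\frac1n\sum_{i=1}^n\operatorname{Hel}^2(Q,Q^i)\le\frac{6d}n+\frac{3}{n^2\sigma^2}\cdot\frac1n\sum_{i=1}^n\mathbb E_{x\sim Q}\|\partial f_i(x)\|^2. \tag{3}
$$
*If every $f_i$ is $G$-Lipschitz, then also*
$$
\frac1n\sum_{i=1}^n\operatorname{TV}(Q,Q^i)\le\frac dn+\frac{2G}{n\sigma}. \tag{4}
$$

In each bound, the second term is the price of shifting a Gaussian and the first accounts for curvature. The density formula used below is that of objective perturbation (Chaudhuri et al., 2011; Kifer et al., 2012). Averaging leverages over the sample is familiar from leave-one-out analyses (Forster and Warmuth, 2002; Koren and Levy, 2015). The remaining difficulty is that the shift $\nabla f_i(x)/n$ can depend very irregularly on $b$. We handle it by also increasing the weight of $f_i$.

**Proof.** *Step 1: transport the Gaussian.* Assume first that the $f_j$ are $C^\infty$, and replace the constraint $x\in\mathcal X$ by a $C^\infty$ strongly convex penalty $\psi$. Fix $i$ and, for $t\ge-1$, set
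$$
\Phi_t=\psi+\frac1n\sum_jf_j+\frac tnf_i .
$$
The map $\nabla\Phi_t$ is a diffeomorphism of $\mathbb R^d$, and the minimiser of $\Phi_t-\langle b,\cdot\rangle$ is $(\nabla\Phi_t)^{-1}(b)$. If $\varphi$ is the density of $b$, this minimiser has density
$$
q_t=\varphi(\nabla\Phi_t)\det\nabla^2\Phi_t.
$$
Thus $q_0$ and $q_{-1}$ are the densities of $Q$ and $Q^i$. Define the following functions of $x$:
$$
\xi_i=\frac{\langle\nabla\Phi_0,\nabla f_i\rangle}{n\sigma^2},\qquad v_i=\frac{\|\nabla f_i\|^2}{n^2\sigma^2},\qquad A_i=\frac1n(\nabla^2\Phi_0)^{-1/2}\,\nabla^2f_i\,(\nabla^2\Phi_0)^{-1/2}.
$$
Then
$$
q_t=q_0\,\exp\big(-t\xi_i-t^2v_i/2\big)\det(I+tA_i). \tag{5}
$$
By convexity, $A_i\succeq0$ and $\sum_iA_i\preceq I$. Hence, at every point,
$$
\sum_{i=1}^n\operatorname{tr}A_i\le d. \tag{6}
$$
We will use that $\det(I-A)\ge1-\operatorname{tr}A$ whenever $0\preceq A\preceq I$.

*Step 2: the Hellinger distance.* The term $\xi_i$ cancels in the geometric mean
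$$
g:=\sqrt{q_1q_{-1}}=q_0\,e^{-v_i/2}\det(I-A_i^2)^{1/2}.
$$
Therefore $q_0(1-v_i/2-\operatorname{tr}A_i)\le g\le q_0$, and
$$
\delta:=1-\int g\ \le\ \mathbb E_Q[v_i/2+\operatorname{tr}A_i].
$$
Since $g\le q_0$, we have $\|\sqrt{q_0}-\sqrt g\|_{L^2}^2\le\int(q_0-g)=\delta$. Since $g$ lies pointwise between $q_1$ and $q_{-1}$, we also have
$$
\|\sqrt g-\sqrt{q_{-1}}\|_{L^2}^2\le\|\sqrt{q_1}-\sqrt{q_{-1}}\|_{L^2}^2=2\delta .
$$
The triangle inequality gives $\operatorname{Hel}^2(Q,Q^i)\le(1+\sqrt2)^2\delta\le6\delta$. Averaging over $i$ and using (6) proves (3).

*Step 3: the total variation.* Let $\eta=G/(n\sigma)$, so that $v_i\le\eta^2$. We may assume $\eta\le1$, as (4) is trivial otherwise. By (5),
$$
\operatorname{TV}(Q,Q^i)=\mathbb E_Q\big(1-e^{\xi_i-v_i/2}\det(I-A_i)\big)_+\le\mathbb E_Q\operatorname{tr}A_i+\frac{\eta^2}2+\mathbb E_Q(-\xi_i)_+ .
$$
Now take $t=1/\eta$ in (5). As $q_t$ integrates to one and $\det(I+tA_i)\ge1$, we get $\mathbb E_Q\,e^{-\xi_i/\eta}\le e^{1/2}$. The inequality $u_+\le\eta e^{u/\eta-1}$ then yields $\mathbb E_Q(-\xi_i)_+\le\eta$. Averaging over $i$ and using (6) proves (4).

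*Step 4: remove the smoothness.* Neither bound involves $\psi$ or a second derivative. Appendix B.1 passes to the limit and obtains both for problem (2). ∎

## 3. Rates of convergence to stationarity

### 3.1 A bound for Lipschitz losses

**Theorem 2.** *Assume (A1). Let $\hat x$ be the minimiser (2) with $f_j=\ell(\cdot,z_j)$ and $\sigma=3G/(d^{1/4}\sqrt n)$. Then, for every $\mu$,*
$$
\mathbb E\operatorname{St}(\hat x)\le\frac{4Gd}n+\frac{6G\,d^{1/4}}{\sqrt n}.
$$

This answers the question of Areces, Duchi and Sommers (2026). In fixed dimension the rate is the parametric one, and it holds at the returned point.

**Proof.** *Step 1: define a test function.* Fix $\gamma>0$ and a dense sequence in $\mathcal X$. If $\operatorname{St}(x)>0$, let $y(x)\neq x$ be the first element of the sequence such that
$$
R(x)-R(y(x))\ge(\operatorname{St}(x)-\gamma)\|x-y(x)\|.
$$
It exists by (1). Set
$$
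\phi(x,z)=\frac{\ell(x,z)-\ell(y(x),z)}{\|x-y(x)\|},
$$
and set $\phi(x,z)=0$ if $\operatorname{St}(x)=0$. The function $\phi$ is measurable, and $\bar\phi(x):=\mathbb E_z\phi(x,z)\ge\operatorname{St}(x)-\gamma$.

The optimality of $\hat x$ gives $\frac1n\sum_i\phi(\hat x,z_i)\le\|b\|$. With $\Delta(x,z)=\bar\phi(x)-\phi(x,z)$, we obtain
$$
\mathbb E\,\bar\phi(\hat x)\le\sigma\sqrt d+\frac1n\sum_{i=1}^n\mathbb E\,\Delta(\hat x,z_i). \tag{7}
$$

*Step 2: leave one datum out.* Let $\hat x^i$ be the minimiser computed without $z_i$. It is independent of $z_i$, so $\mathbb E\,\Delta(\hat x^i,z_i)=0$. Given $S$, the points $\hat x$ and $\hat x^i$ have laws $Q$ and $Q^i$. Since $|\Delta|\le2G$,
$$
\mathbb E\,\Delta(\hat x,z_i)\le4G\,\mathbb E\operatorname{TV}(Q,Q^i).
$$
Combining (4) and (7), and letting $\gamma\to0$, gives
$$
\mathbb E\operatorname{St}(\hat x)\le\sigma\sqrt d+\frac{4Gd}n+\frac{8G^2}{n\sigma}.
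$$
The choice of $\sigma$ concludes the proof. ∎

### 3.2 A bound under a second moment

Under (A2), rare data may have very large subgradients. We truncate the losses in a way that preserves convexity. For a convex $f:\mathbb R^d\to\mathbb R$ and $K>0$, the classical Lipschitz envelope is
$$
f^K(x)=\inf_y\big\{f(y)+K\|x-y\|\big\}.
$$
The infimum is either finite everywhere or $-\infty$ everywhere. In the latter case we set $f^K=0$.

**Theorem 3.** *Assume (A2). Let $\hat x$ be the minimiser (2) with $f_j=\ell(\cdot,z_j)^K$, $K=G\sqrt{n/d}$ and $\sigma=4G/\sqrt n$. Then*
$$
\mathbb E\operatorname{St}(\hat x)\le35\,G\sqrt{d/n}.
$$

The bound has no logarithmic factor, and Theorem 5 shows that it is optimal. We use the Hellinger distance because it is sensitive to second moments.

**Proof.** *Step 1: control the truncation.* The following lemma is proved in Appendix B.2.

**Lemma 4.** *The function $f^K$ is convex, and $\|\partial f^K(x)\|\le\min(K,\|\partial f(x)\|)$ for all $x$. Moreover, for all $x,y$,*
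$$
\big|(f-f^K)(x)-(f-f^K)(y)\big|\le\frac{2\|x-y\|}K\int_0^1\|\partial f(x+t(y-x))\|^2\,\mathrm dt .
$$

Keep $y(x)$ as in the proof of Theorem 2, but define $\phi$, $\bar\phi$ and $\Delta$ from the truncated losses $\ell^K$. Inequality (7) still holds. Integrating along the segment $[x,y(x)]$, Lemma 4 and (A2) give, for every $x$,
$$
|\phi|\le K,\qquad\mathbb E_z\,\phi(x,z)^2\le G^2,\qquad\bar\phi(x)\ge\operatorname{St}(x)-\gamma-\frac{2G^2}K. \tag{8}
$$

*Step 2: a self-bounding inequality.* Let $I$ be an independent uniform index in $[n]$. Let $P$ be the law of $(S,I,\hat x)$ and $P'$ that of $(S,I,\hat x^I)$. Then
$$
h^2:=\operatorname{Hel}^2(P,P')=\frac1n\sum_i\mathbb E\operatorname{Hel}^2(Q,Q^i).
$$
Under $P'$, the point is independent of $z_I$. The variable $\|\partial\ell^K(x,z_I)\|$ is therefore bounded by $K$ and has second moment at most $G^2$ under $P'$. By inequality (11) of Appendix A, its second moment under $P$ is at most $(G+Kh)^2$. Inserting this in (3),
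$$
h^2\le\frac{6d}n+\frac{6(G^2+K^2h^2)}{n^2\sigma^2}=\frac{6d}n+\frac3{8n}+\frac{3h^2}{8d}.
$$
Hence $h^2\le11d/n$.

*Step 3: change of measure.* The variable $\Delta(x,z_I)$ is bounded by $2K$. Under $P'$ it is centred, with second moment at most $G^2$. By inequality (12) of Appendix A, its mean under $P$ is at most $2Gh+2Kh^2$. Using (7) and (8), and letting $\gamma\to0$,
$$
\mathbb E\operatorname{St}(\hat x)\le\sigma\sqrt d+\frac{2G^2}K+2Gh+2Kh^2\le\big(4+2+2\sqrt{11}+22\big)G\sqrt{d/n}.
$$
This concludes the proof. ∎

*A remark on unconstrained problems.* Suppose $R$ has a global minimiser $x^*$ with $\|x^*\|\le B$, and let $\mathcal X$ be the centred ball of radius $3B$. Then $\operatorname{dist}(0,\partial R(x))\le3\operatorname{St}(x)$ on $\mathcal X$, so both theorems extend to this setting.

Indeed, only boundary points need an argument. There, choose $g\in\partial R(x)$ and $\lambda\ge0$ with $\big\|g+\lambda x/\|x\|\big\|=\operatorname{St}(x)$. Taking the inner product with $x-x^*$ and using $\langle g,x-x^*\rangle\ge0$ gives $\lambda\le2\operatorname{St}(x)$.

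## 4. Lower bounds for all estimators

### 4.1 The price of the dimension

**Theorem 5.** *Assume that $\mathcal X$ has non-empty interior, and let $\alpha=\min(1,d/(8n))$. Then*
$$
\mathfrak M_1\ge G\max\Big(\frac\alpha{34},\frac1{36\sqrt n}\Big),\qquad\mathfrak M_2\ge\frac{G\sqrt\alpha}{34}.
$$

With $n\le d/8$ samples, no estimator improves on the trivial bound $G$ by more than a constant factor. This separates stationarity from risk minimisation, whose rate is dimension-free.

*A brief account of the proof.* Each coordinate poses a median problem over a finite population of users. The learner can only find an acceptable answer by singling out a user from its sample. Later coordinates live at much smaller scales and depend on that answer, in such a way that the same user cannot serve again. The sample is thus used up at the rate of one user per coordinate.

Removing traced users one at a time is the strategy of Hardt and Ullman (2014) and Steinke and Ullman (2015) in adaptive data analysis. The recursion in Lemma 6 is in the spirit of the interior point lower bound of Bun et al. (2015). Here the learner sees each sampled loss entirely, so the tracing rule itself must be hidden. We hide it among decoys.

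**Proof.** *Step 1: a labelling known to most users and hidden from any small group.*

**Lemma 6.** *Let $U$ be a finite set, and let $m,r\ge1$ and $s\ge0$ be integers. There exist an integer $L$ and jointly distributed random objects, namely*

- *a non-decreasing surjection $\zeta:[L]\to[m]$, giving the label of each position,*
- *marks $\kappa_j\in\zeta^{-1}(j)$ for $j\in[m-1]$,*
- *rows $D_u:[L]\to[m]$ for $u\in U$,*

*with the following two properties.*

*(i) For every $p\in[L]$, at most $ms$ users $u$ have $D_u(p)\ne\zeta(p)$.*

*(ii) For every $V\subseteq U$ with $|V|\le s$, every $J\subseteq[m-1]$ and every $p\in[L]$, almost surely*
$$
\mathbb P\Big(\zeta(p)\notin J\cup\{1,m\}\ \Big|\ (D_u)_{u\in V},(\kappa_j)_{j\in J}\Big)\le\frac mr .
$$

*Proof of Lemma 6.* We use induction on $m$. For $m=1$, take $L=1$. Suppose the objects have been built for $m$.

*Construction.* Regard the rows as an array with columns $c_1,\dots,c_L\in[m]^U$. Let $c_{L+1}$ be the column with all entries equal to $m+1$, and put $\zeta(L+1)=m+1$ and $\kappa_m=L$.

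For an array $W$, a set $T\subseteq U$ and a column $c$, let $W[T,c]$ be the array of the same size whose row $u$ is that of $W$ if $u\in T$, and is constantly $c(u)$ otherwise. For $t\in[L]$ and $|T|\le s$, draw fresh independent variables $N_{t,T}$, uniform on $\{0,\dots,r-1\}$. The *$(t,T)$-padding* of $W$ is the concatenation
$$
\underbrace{W[T,c_t]\ \cdots\ W[T,c_t]}_{N_{t,T}\text{ blocks}}\quad W\quad\underbrace{W[T,c_{L+1}]\ \cdots\ W[T,c_{L+1}]}_{r-1-N_{t,T}\text{ blocks}} .
$$
We call the unmodified block $W$ *genuine*. Each row in $T$ consists of $r$ identical copies, so it does not depend on $N_{t,T}$.

Let $W_{L+1}=(c_{L+1})$. For $t=L,\dots,1$, obtain $W_t$ from $W_{t+1}$ by applying the $(t,T)$-paddings successively for all $|T|\le s$, in a fixed order, and then prepending $c_t$. The new array is $W_1$, and its length is deterministic. Through the genuine blocks, each intermediate array is identified with a block of $W_1$.

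Give each position $p$ of $W_1$ an *origin* $o(p)$. The prepended column $c_t$ and all left padding added at stage $t$ have origin $t$. The initial column $c_{L+1}$ and all right padding have origin $L+1$. Then $o$ is a non-decreasing surjection onto $[L+1]$, determined by the variables $N_{t,T}$.

Define $\zeta'=\zeta\circ o$. For $j\in[m]$, let $\kappa'_j$ be the position of the column prepended at stage $\kappa_j$.

*Property (i).* The column at position $p$ differs from $c_{o(p)}$ in at most $s$ rows, so (i) follows by induction.

*Property (ii).* Fix $V$, $J\subseteq[m]$ and $p$. Call *view* the conditioning variables in (ii). The event $\zeta'(p)\notin J\cup\{1,m+1\}$ is contained in $E_1\cup E_2$, where
$$
E_1=\big\{o(p)\le L,\ \zeta(o(p))\notin J\cup\{1,m\}\big\},
$$
and where $E_2=\{\zeta'(p)=m\}$ if $m\notin J\cup\{1\}$, while $E_2$ is empty otherwise.

Padding acts row by row. The new view is therefore a function of the old view for $(V,J\setminus\{m\})$ and of the $N_{t,T}$. Given these variables, $o(p)$ is fixed, and $E_1$ has probability at most $m/r$ by induction.

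Now suppose $m\notin J\cup\{1\}$. Let $t=\kappa_{\max J}$, or $t=1$ if $J$ is empty, so that $\zeta(t)<m$. Condition on all the old objects and on all padding variables except $N_{t,V}$. This determines the new view, for two reasons. The rows in $V$ do not depend on $N_{t,V}$. The marks $\kappa'_j$, $j\in J$, depend only on paddings at stages with index smaller than $t$.

On $E_2$ we have $t<o(p)\le L$, so $p$ lies in the genuine block of the $(t,V)$-padding. The $r$ values of $N_{t,V}$ place this block at disjoint locations. Hence $E_2$ has conditional probability at most $1/r$.

Both conditionings refine the new view. The two bounds thus hold given that view, and their sum is $(m+1)/r$. ∎

*Step 2: one labelling for each history.* After a translation and a rescaling of both $x$ and the loss, we may assume that $\mathcal C:=[-1,1]^d\subseteq\mathcal X$. Set
$$
s=\lfloor d/2\rfloor,\qquad m=32d+3,\qquad r=8dm^d .
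$$
The $16d$ odd labels $3,5,\dots,m-2$ are called *types*. Take a non-empty set $U$ of at least $32dms$ users, split equally among the types. Write $\tau(u)$ for the type of $u$.

For each $k\in[d]$ and each *history* $h\in[m]^{k-1}$, draw an independent copy $(\zeta^h,\kappa^h,D^h)$ of the objects of Lemma 6. The *record* of user $u$ consists of

- its identity $u$,
- its rows $D^h_u$ for all histories $h$,
- the marks $\kappa^h_{\tau(u)}$ for those histories $h$ in which $\tau(u)$ does not appear.

Given positions $\mathbf p=(p_1,\dots,p_{k-1})$, user $u$ reads a history $h$ recursively, through $h_j=D_u^{(h_1,\dots,h_{j-1})}(p_j)$. Its *target* $\theta_{u,k}(\mathbf p)$ is $\kappa^h_{\tau(u)}$ if $\tau(u)$ does not appear in $h$, and is $1$ otherwise. The targets are functions of the record.

*Step 3: turn records into convex losses.* Let $\omega$ be a smooth convex function equal to $|a|$ outside $[-1/2,1/2]$. Let $(\chi_p)_{p\in[L]}$ be a smooth partition of unity on $\mathbb R$, such that $\chi_p(a)\neq0$ only if the projection of $a$ onto $[1,L]$ is at distance less than one from $p$. For $a\in\mathbb R^d$, define
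$$
\Gamma_{u,k}(a)=\sum_{\mathbf p\in[L]^{k-1}}\Big(\prod_{j<k}\chi_{p_j}(a_j)\Big)\,\omega\big(a_k-\theta_{u,k}(\mathbf p)\big).
$$
For $0<\vartheta<1/(L+1)$, write $a_k=x_k/\vartheta^k$ and set
$$
f_u(x)=\frac1{2\sqrt d}\sum_{k=1}^d\vartheta^k\Big(\Gamma_{u,k}(a)+\frac18\sqrt{1+a_k^2}\Big).
$$
The separation of scales makes this function convex, as verified in Appendix B.3.

**Lemma 7.** *If $\vartheta$ is small enough, depending only on $d$, $L$, $\omega$ and $(\chi_p)$, then for every record the function $f_u$ is convex and $1$-Lipschitz, and*
$$
\Big|2\sqrt d\,\frac{\partial f_u}{\partial x_k}(x)-\frac{\partial\Gamma_{u,k}}{\partial a_k}(a)\Big|\le\frac14\qquad\text{for all }x\text{ and }k. \tag{9}
$$

The data space consists of all possible records and a blank symbol. The blank has loss zero, and the record of $u$ has loss
$$
\frac\lambda3\big(f_u(x)+2\operatorname{dist}(x,\mathcal C)\big).
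$$
This is a fixed loss on a finite data space. Given the labellings, $\mu$ returns the record of a uniform user with probability $\alpha$, and the blank otherwise. Assumption (A1) holds if $\lambda=G$, and (A2) holds if $\lambda=G/\sqrt\alpha$.

*Step 4: the sample is used up.* Fix an estimator $\hat x$, and let $V$ be the set of users present in the sample. The expected number of non-blank data is at most $d/8$. By Markov's inequality, $|V|\le s$ with probability at least $3/4$.

Condition on the sequence of identities and blanks, with $|V|\le s$. This sequence is independent of the labellings. For a history $h$, let $J_h$ be the set of types of users in $V$ that do not appear in $h$. The sample is then a function of the views
$$
\big((D^h_u)_{u\in V},\ (\kappa^h_j)_{j\in J_h}\big),\qquad h\text{ ranging over all histories}.
$$

Put $a_k=\hat x_k/\vartheta^k$. Let $p_k^-$ and $p_k^+$ be the smallest and largest $p$ with $\chi_p(a_k)\ne0$. They differ by at most one. Given all the views and the randomness of the estimator, they are fixed. As the labellings are independent, Lemma 6(ii) and a union bound show that, with probability at least $1-2dm^d/r=3/4$,
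$$
\zeta^h(p_k^\pm)\in J_h\cup\{1,m\}\qquad\text{for all }k\in[d],\ h\in[m]^{k-1}. \tag{10}
$$
Thus $|V|\le s$ and (10) hold together with probability at least $1/2$. We work on this event.

All labels allowed by (10) are odd, while the labels of adjacent positions differ by at most one. Hence $\zeta^h(p_k^-)=\zeta^h(p_k^+)$, and we can define recursively
$$
h^*_k=\zeta^{h^*_{<k}}(p_k^\pm).
$$
By (10), each $h^*_k$ is either $1$, or $m$, or the type of a user in $V$ that has not appeared before. At least $d-s\ge d/2$ coordinates therefore satisfy $h^*_k\in\{1,m\}$. We call these coordinates *extreme*.

*Step 5: extreme coordinates are far from stationary.* Call a user $u$ *faithful* if $\tau(u)$ does not appear in $h^*$, and $D_u^{h^*_{<k}}(p_k^\pm)=h^*_k$ for all $k$ and both signs. By Lemma 6(i), the fraction of users who are not faithful is at most
$$
\frac d{16d}+\frac{2dms}{|U|}\le\frac18 .
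$$
A faithful user reads the history $h^*_{<k}$ along every $\mathbf p$ that has non-zero weight in $\Gamma_{u,k}(a)$. Its target is then a position whose label lies between $3$ and $m-2$.

Suppose $h^*_k=1$. Then $a_k<p_k^++1$, while the target of a faithful user is at least $p_k^++2$. So $\partial\Gamma_{u,k}/\partial a_k=-1$ for faithful users, and this derivative is at most $1$ for the others. With $\bar f=|U|^{-1}\sum_uf_u$, inequality (9) gives
$$
2\sqrt d\,\frac{\partial\bar f}{\partial x_k}(\hat x)\le-\frac78+\frac18+\frac14=-\frac12 .
$$
Symmetrically, this quantity is at least $1/2$ if $h_k^*=m$.

If $\hat x\in\mathcal C$, the normal cone of the cube cannot reduce these components. Indeed, $\hat x_k=1$ forces $h^*_k=m$ and $\hat x_k=-1$ forces $h^*_k=1$, so the signs agree. Hence
$$
\operatorname{dist}\big(0,\nabla\bar f(\hat x)+N_{\mathcal C}(\hat x)\big)\ge\sqrt{\frac d2}\cdot\frac1{4\sqrt d}=\frac1{4\sqrt2}.
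$$
Restricting the supremum in (1) to $y\in\mathcal C$ gives $\operatorname{St}(\hat x)\ge\alpha\lambda/(12\sqrt2)$. If $\hat x\notin\mathcal C$, taking for $y$ its projection onto $\mathcal C$ gives $\operatorname{St}(\hat x)\ge\alpha\lambda/3$.

On average over the labellings, $\mathbb E\operatorname{St}(\hat x)\ge\alpha\lambda/(24\sqrt2)\ge\alpha\lambda/34$. Some realisation of $\mu$ satisfies the same bound. The two choices of $\lambda$ give the two terms involving $\alpha$.

*Step 6: the parametric term.* This is the usual two-point argument. Take
$$
\ell(x,z)=\frac G3\big(zx_1+2\operatorname{dist}(x,\mathcal C)\big),
$$
where $z\in\{-1,1\}$ has mean $\gamma$ or $-\gamma$, and $\gamma=1/(4\sqrt n)$. By (1), every $x$ has stationarity error at least $G\gamma/3$ under one of the two means. The two laws of the sample have Kullback–Leibler divergence at most $1/6$, hence total variation at most $1/3$. Under one of them, the expected error is at least
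$$
\frac12\cdot\frac23\cdot\frac{G\gamma}3=\frac G{36\sqrt n}.
$$
This concludes the proof. ∎

### 4.2 The price of smoothness in dimension-free bounds

The losses above have enormous curvature. We now give a simpler example that quantifies the role of the smoothness constant.

**Theorem 8.** *Let $G,H,B,\varepsilon>0$ with $\varepsilon\le\min(G/12,HB/24)$, and let $d=\lfloor(HB/(12\varepsilon))^2\rfloor$. There exist a convex loss on $\mathbb R^d$ and a family of distributions satisfying (A2), whose risks are $H$-smooth and have a minimiser of norm $B$, with the following property. Any estimator with values in $\mathbb R^d$ that achieves $\mathbb E\|\nabla R(\hat x)\|\le\varepsilon$ on the whole family needs*
$$
n>\frac{G^2}{576\,\varepsilon^2}\log_2d .
$$

Foster et al. (2019) proved such a logarithmic factor for algorithms that only see stochastic gradients. Theorem 8 shows that it remains when the losses are fully observed. The example is a variant of the unseen-coordinate construction of Shalev-Shwartz et al. (2009).

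**Proof.** Let $\alpha=(12\varepsilon/G)^2$ and $\rho=B/\sqrt d$, and draw $x^*$ uniformly in $\{-\rho,\rho\}^d$. With probability $1-\alpha$, a datum is blank and has loss zero. Otherwise it is $(A,\Pi_Ax^*)$, where $A$ is a uniform subset of $[d]$ and $\Pi_A$ is the coordinate projection. Its loss is then
$$
\frac G{\sqrt\alpha}\sqrt{\|\Pi_A(x-x^*)\|^2+\rho^2}.
$$
Assumption (A2) holds and $x^*$ minimises $R$. The smoothness constant of $R$ is at most $G\sqrt\alpha/\rho=12\varepsilon\sqrt d/B\le H$.

Write $v=x-x^*$. Since $\mathbb E\|\Pi_Av\|^2=\|v\|^2/2$, whenever $\|v\|\ge\rho$ we have
$$
\|\nabla R(x)\|\ge\frac{\langle\nabla R(x),v\rangle}{\|v\|}\ge\frac{12\varepsilon\,\|v\|}{2\sqrt{\|v\|^2+\rho^2}}\ge3\sqrt2\,\varepsilon .
$$

Suppose $n\le\log_2(d)/(4\alpha)$. With probability at least $3/4$, at most $\log_2d$ data are non-blank. Given their number, each coordinate is then missed by all the sets $A$ with probability at least $1/d$, independently. So some coordinate is missed with probability at least $1-1/e$.

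The sign of $x^*$ in the first missed coordinate is independent of the sample. Therefore $\|\hat x-x^*\|\ge\rho$ with conditional probability at least $1/2$. Altogether,
$$
\mathbb E\|\nabla R(\hat x)\|\ge\frac34\Big(1-\frac1e\Big)\frac12\cdot3\sqrt2\,\varepsilon>\varepsilon .
$$
The same holds for some fixed $x^*$, which concludes the proof. ∎

## 5. Conclusion

Stationary points of convex risks can be learnt at a distribution-free rate without any smoothness, and the sample size must then grow linearly with the dimension. Two questions remain.

*What is the exact rate for Lipschitz losses?* For $1\ll d\ll n^{2/3}$, the term $d^{1/4}/\sqrt n$ of Theorem 2 is not matched. It arises from balancing the size of the perturbation against the information that the minimiser leaks about the sample. An estimator that corrects for this leak might do better.

*How do smoothness and dimension combine?* Theorem 3 ignores smoothness, while the bound of Foster et al. (2019) ignores the dimension. The joint dependence is unknown. Already in the dimension-free case, our lower bound has one logarithm of the smoothness constant and their upper bound has three.

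## Appendix A. Additional background

*Convex analysis.* We use the following facts from Rockafellar (1970, Sections 23–25).

For $\lambda\ge0$, the sum rule shows that $x$ minimises $R+\lambda\|\cdot-x\|$ over $\mathcal X$ if and only if $\partial R(x)+N_{\mathcal X}(x)$ contains a vector of norm at most $\lambda$. This proves (1).

If $f$ is finite and convex, the function $b\mapsto\max_{x\in\mathcal X}\{\langle b,x\rangle-f(x)\}$ is finite and convex, hence differentiable almost everywhere. Its subdifferential is the set of maximisers. The minimiser in (2) is therefore almost surely unique, and we break the remaining ties lexicographically.

Finally, $x\mapsto\|\partial f(x)\|$ is upper semicontinuous.

*Distances between measures.* Both $\operatorname{TV}$ and $\operatorname{Hel}^2$ are $f$-divergences, and are jointly lower semicontinuous under weak convergence on $\mathbb R^d$.

Let $P,P'$ have densities $p,p'$, let $h=\operatorname{Hel}(P,P')$, and let $|Y|\le M$. The triangle inequality in $L^2$ gives
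$$
\sqrt{\mathbb E_PY^2}\le\sqrt{\mathbb E_{P'}Y^2}+Mh. \tag{11}
$$
Writing $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$, the Cauchy–Schwarz inequality and (11) give
$$
|\mathbb E_PY-\mathbb E_{P'}Y|\le2h\sqrt{\mathbb E_{P'}Y^2}+Mh^2. \tag{12}
$$

## Appendix B. Additional proofs

### B.1 End of the proof of Theorem 1

We follow the successive approximation method of Kifer et al. (2012). Let $\Lambda$ be a common Lipschitz constant of the $f_j$. Let $f_{j,k}$ be the convolution of $f_j$ with a smooth probability density supported in the ball of radius $1/k$. Let $\delta_k$ be the analogous smoothing of $\operatorname{dist}(\cdot,\mathcal X)$ at radius $1/k^2$, and put
$$
\psi_k(x)=k\delta_k(x)+\|x\|^2/k.
$$
Steps 1–3 apply to $(f_{j,k})_j$ and $\psi_k$, and smoothing does not increase Lipschitz constants.

Fix $b$ such that the objective $F$ of (2) has a unique minimiser $\hat x$ on $\mathcal X$. Let $x_k$ minimise the smoothed objective, and let $\bar x_k$ be its projection onto $\mathcal X$. Comparing the values of the smoothed objective at $x_k$ and at $\hat x$ gives
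$$
F(\bar x_k)-F(\hat x)+(k-\Lambda-\|b\|)\operatorname{dist}(x_k,\mathcal X)\le\mathcal O(1/k).
$$
Hence $\operatorname{dist}(x_k,\mathcal X)\to0$ and $F(\bar x_k)\to F(\hat x)$. By compactness and uniqueness, $x_k\to\hat x$.

The same argument applies when $f_i$ is deleted, so the smoothed laws converge weakly to $Q$ and $Q^i$. Lower semicontinuity handles the left-hand sides of (3) and (4).

For the right-hand side of (3), the vector $\nabla f_{i,k}(x_k)$ is an average of subgradients of $f_i$ within distance $1/k$ of $x_k$. Therefore
$$
\limsup_k\|\nabla f_{i,k}(x_k)\|\le\|\partial f_i(\hat x)\|.
$$
These norms are bounded by $\Lambda$, and the reverse Fatou lemma concludes. ∎

### B.2 Proof of Lemma 4

The function $f^K$ is either zero or a finite infimal convolution of $f$ with $K\|\cdot\|$. It is thus convex and $K$-Lipschitz.

Suppose $\|\partial f(u)\|\le K$. Then the infimum defining $f^K(u)$ is attained at $u$, so $f^K\le f$ everywhere, with equality at $u$. It follows that $\partial f^K(u)\subseteq\partial f(u)$, which proves the first claim.

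Along the segment $[x,y]$, parametrised by length, $f-f^K$ is Lipschitz and hence differentiable almost everywhere. At an interior point $u$ of differentiability with $\|\partial f(u)\|\le K$, the derivative vanishes because $f-f^K$ is minimal there. At the other points its absolute value is at most $\|\partial f(u)\|+K\le2\|\partial f(u)\|^2/K$. Integrating proves the second claim. ∎

### B.3 Proof of Lemma 7

We drop the index $u$, write $\partial_j$ for $\partial/\partial a_j$, and let $\mathcal I=[0,L+1]$. The functions $\Gamma_k$ have four properties.

1. We have $|\partial_k\Gamma_k|\le1$ and $\partial_k^2\Gamma_k\ge0$.
2. For $j<k$ and $j'\le k$, the derivatives $\partial_j\Gamma_k$ and $\partial_j\partial_{j'}\Gamma_k$ are bounded by a constant $C_0$ that does not depend on $\vartheta$ or on the record. Indeed, the weights sum to one, so we may subtract $\omega(a_k)$ from every term, and $|\omega(a_k-\theta)-\omega(a_k)|\le L$.
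3. These derivatives vanish if $a_j\notin\mathcal I$, since the $\chi_p$ are locally constant there.
4. For $j<k$, we have $\partial_j\partial_k\Gamma_k=0$ if $a_k\notin\mathcal I$, since $\partial_k\Gamma_k=\operatorname{sign}(a_k)$ there.

The gradient satisfies
$$
2\sqrt d\,\frac{\partial f}{\partial x_k}=\partial_k\Gamma_k+\frac{a_k}{8\sqrt{1+a_k^2}}+\sum_{l>k}\vartheta^{l-k}\partial_k\Gamma_l .
$$
If $C_0d\vartheta\le1/8$, this gives (9), and also $\|\nabla f\|\le5/8$.

Let $\nu>0$ be the minimum over $\mathcal I$ of the second derivative of $\frac18\sqrt{1+a^2}$. For $v\in\mathbb R^d$, put $w_k=\vartheta^{-k/2}v_k$. Then
$$
2\sqrt d\;v^\top\nabla^2f(x)\,v\ \ge\ \nu\sum_{k:\,a_k\in\mathcal I}w_k^2+\sum_{k=1}^d\ \sum_{\substack{j,j'\le k\\(j,j')\ne(k,k)}}\vartheta^{\,k-(j+j')/2}\,\partial_j\partial_{j'}\Gamma_k\;w_jw_{j'} .
$$
In the last sum, every exponent of $\vartheta$ is at least $1/2$. By properties 3 and 4, a term vanishes unless both $a_j$ and $a_{j'}$ belong to $\mathcal I$. The right-hand side is therefore at least
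$$
\big(\nu-C_0d^2\sqrt\vartheta\big)\sum_{k:\,a_k\in\mathcal I}w_k^2,
$$
which is non-negative for $\vartheta$ small enough. ∎
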